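# Markov Decision Processes with Exogenous Variables: A Logarithmic Threshold in the Number of Endogenous States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discounted Markov decision process with $Y$ endogenous states, effective horizon $H=1/(1-\beta)$, and an arbitrary finite exogenous Markov chain that is available only through a simulator. Fix an accuracy of at most one eighth of the range of values. I show that the worst-case number of simulator calls needed to value a state, or to choose an action, is $\exp(H^{o(1)})$ if and only if $Y=o(\log H)$. When $\log H$ is proportional to $Y$, this number is $2^{2^{\Theta(Y)}}$. The bounds do not depend on the number of exogenous states and need no mixing assumption. They are asymptotic, and their constants are large.

**Keywords:** Markov decision process • exogenous variables • simulation • curse of dimensionality • query complexity

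## 1. Introduction

Many dynamic programs pair a small controlled state with an enormous uncontrolled one. A firm is either in a market or out of it, but its profits depend on a long list of shocks. Bray (2019) showed that the number of Bellman iterations such a program needs is governed by how quickly its endogenous variable forgets. Each iteration, however, still visits every exogenous state.

Simulation removes the dependence on the number of exogenous states. The standard method nests one simulation inside another for every period, so its cost is exponential in the horizon. How small must the endogenous variable be to prevent this, when nothing is assumed about how quickly it forgets?

The answer is that its number of *values* must be sublogarithmic in the horizon. With $o(\log H)$ endogenous states, $\exp(H^{o(1)})$ calls always suffice. With $c\log H$ states, for any $c>0$, some problems need $\exp(H^{c'})$ calls, where $c'>0$. An agent with about $\log\log H$ bits of controlled memory can therefore face a problem that is exponentially hard in a power of the horizon.

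The lower bound rests on a construction that squares the number of calls while adding only a constant number of states. The upper bound rests on an auction that removes either one state or a factor of the horizon.

## 2. Markov Decision Process

I use Bray's model with finitely many actions. The exogenous state $x$ lies in a finite set of any size, and the endogenous state $y$ takes at most $Y$ values. Action $a$ earns $u(a,x,y)\in[0,1]$, and the next state has law $f_x(x'|x)f_y(y'|a,x,y)$. The discount factor is $\beta=1-1/H$. Let $v^*(x,y)$ and $q^*(a,x,y)$ be the optimal state and action values, multiplied by $1-\beta$ so that they lie in $[0,1]$.

A *planner* is a randomized algorithm that knows $\beta$, $u$, $f_y$, and an initial state $(x_0,y_0)$. It learns about $f_x$ only through *calls*. A call submits any $x$ and returns an independent draw from $f_x(\cdot|x)$. There are two tasks.

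1. *Valuation:* return a number within $\epsilon$ of $v^*(x_0,y_0)$.
2. *Decision:* return an action $a$ with $q^*(a,x_0,y_0)\ge v^*(x_0,y_0)-\epsilon$.

Let $N(Y,H,\epsilon)$ be the smallest budget of calls with which some planner succeeds, with probability at least $2/3$, on every such process. All results hold for either task.

## 3. Variable Glossary

Items 2–7 are used only for the upper bound.

1. $\log$ is the base-2 logarithm.
2. The *tree* is a finite rooted tree with all leaves on one level. A random path moves to a uniformly chosen child, and $E_v$ is expectation given that the path visits node $v$.
3. A *program* $\Pi$ attaches a possibly empty set of *positions* to each node in a window of consecutive nonleaf levels. A position at $v$, an action, and a child $v'$ determine a payoff and either a position at $v'$ or termination.
4. A program's *width* is its largest number of positions at a node. Its *length* is the number of levels in its window.
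5. $V$ is a program's optimal expected total payoff. A *policy* assigns an action to each position. It is *$\delta$-optimal* if its value is at least $V-\delta$ at every position.
6. A *plan* starts at one position and prescribes an action at each node it reaches. It holds at most one position per node.
7. $\Pi[\mathcal C,\varphi]$ is the program in which arriving at a position $z\in\mathcal C$ terminates play with extra payoff $\varphi(z)$. Play may still start in $\mathcal C$. A set of nodes stands for all their positions.

## 4. Traditional Algorithms

Earlier methods fall into three groups.

1. *Tabular methods.* Relative and endogenous value iteration (Morton and Wecker 1977, Bray 2019) enumerate the exogenous states.
2. *Sparse sampling.* Kearns et al. (2002) need $\exp(H^{1+o(1)})$ calls, for a fixed accuracy and number of actions, whatever the state space. Their lower bound lets the actions steer through an exponentially large tree, so it does not apply to a small endogenous variable. Shapiro and Nemirovski (2005) discuss the same growth for scenario trees.
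3. *Structured problems.* Chen and Goldberg (2018) value a $T$-period stopping problem with payoffs in $[0,1]$ from $\exp(O(\epsilon^{-2}))T^{O(1/\epsilon)}$ simulated paths. Cetin et al. (2025) and Zhang and Jaillet (2025) give recursive simulation methods for packing and convex problems. These results exploit structure that a general $Y$-state process lacks, and they can be sharper than mine where they apply.

The closest lower bound that I know for a small state space comes from property testing. Fischer et al. (2016) exhibit read-once formulas over four letters whose testing cost grows with their size.

## 5. Endogenous Complexity

**Proposition 1.** *Let $k\ge0$ be an integer and $0<\epsilon\le1/8$. If $Y\ge2^{32}+4368k$ and $H\ge8\cdot544^k\lceil\log(1/\epsilon)\rceil$, then*
$$N(Y,H,\epsilon)\ge(1/\epsilon)^{2^k}.$$
*This holds even with 16 actions and deterministic endogenous transitions.*

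**Proposition 2.** *There is an absolute constant $C$ such that, for all $Y\ge1$, $H>1$, and $0<\epsilon\le1/8$,*
$$\log N(Y,H,\epsilon)\le\Big(2+\frac{\log T}{Y}\Big)^{CY}\log^2(1/\epsilon),\qquad\text{where }T=\lceil H\ln(20/\epsilon)\rceil.$$

The division by $Y$ inside the parentheses is what makes the two bounds meet. A bound of the form $(\log T)^{CY}$ would miss the threshold by a factor of $\log\log H$.

**Theorem 1.**

1. *Let $H\to\infty$, and let $Y$ and $\epsilon\le1/8$ depend on $H$, with $\log(1/\epsilon)=H^{o(1)}$. Then $N(Y,H,\epsilon)\le\exp(H^{o(1)})$ if and only if $Y=o(\log H)$.*
2. *Fix $\epsilon\le1/8$. If $Y\to\infty$ and $\log H=\Theta(Y)$, then $\log\log N(Y,H,\epsilon)=\Theta(Y)$.*

The algorithm behind Proposition 2 repeatedly halves a policy's error. It first grows long, reasonably good trajectories, which I call *spines*. It then treats departures from a spine as bidders that compete for blocks of time. Finding the best bid takes two kinds of subproblem. Those inside one block have a shorter horizon, and those off the spine have one state fewer. The number of sequential subproblems is polylogarithmic in the number of blocks and otherwise independent of the horizon.

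Several ingredients are borrowed. The price updates follow the packing algorithms of Garg and Könemann (2007) and Fleischer (2000). The averaging over offsets is the shifting technique of Hochbaum and Maass (1985). Lemma 3.1 is the policy switching of Chang et al. (2004). The lower bound starts from Shamir's (1979) secret sharing and the claim passing of Lund et al. (1992). It alternates composition with error correction, as von Neumann (1956) did.

## 6. Illustration

I now describe the smallest hard example. Let $\Sigma$ be the field with 16 elements. Nature hides a line $w(\omega)=s+m\omega$, with secret intercept $s$ and uniform slope $m$. The agent starts in state $s'$, which represents the claim that the secret is $s'$. It chooses a slope $m'$. An exogenous shock $\omega\ne0$ is then drawn uniformly, and the agent moves to $s'+m'\omega$. It wins if this state equals $w(\omega)$.

If $s'=s$, an optimal agent always wins. Otherwise it wins with probability at most $1/15$, because distinct lines meet at most once. Yet one value of $w$ tells a planner nothing about $s$, so the planner needs two.

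Now make each $w(\omega)$ the secret of another copy of the example. The planner needs four values, but a false claim gets two chances to become true. The remedy is to test the claim twice. The agent must then remember its claim while it takes a test, which appears to multiply the number of states.

The exogenous variable can do this remembering. Schedule one test for every possible content of the agent's memory, and have the agent wait through all tests but its own. During its test, the date identifies its memory. The states used for waiting are therefore *added* to those used for testing. Repeating this step gives Proposition 1.

## 7. Conclusion

Exogeneity removes the exponential cost of a long horizon, in the sense of Theorem 1, exactly when the endogenous variable has sublogarithmically many values. Beyond that point, a worst-case guarantee needs further structure, such as the forgetting that Bray exploits.

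I have not determined the growth in $H$ for fixed $Y$, where Proposition 2 is quasi-polynomial and Proposition 1 does not match it. The dependence of $\log N$ on $\epsilon$ also differs between the bounds. Finally, the constants in Proposition 1 are too large for it to say anything about small $Y$.

## Proofs

### The lower bound

A *relay* of length $L$ has independent coins $\omega=(\omega_1,\dots,\omega_L)$, each uniform on a finite set, which may be a singleton. In period $t$, the agent sees $\omega_1,\dots,\omega_t$ and chooses an action in $\Sigma$. These coins, the action, and the current state determine the next state. The initial and final state sets are $\Sigma$. The relay's *width* is the largest number of states at any date.

For each $s\in\Sigma$, the relay also has a distribution $\mathcal D_s$ over labelings $w$, which map coin sequences to $\Sigma$. I require the following, where the first two properties hold for all $s$ and all $w$ in the support of $\mathcal D_s$. Strategies may depend on $w$.

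- *Completeness:* from state $s$, some strategy always ends at $w(\omega)$.
- *Error $e$:* from any other state, every strategy ends at $w(\omega)$ with probability at most $e$.
- *Secrecy $t$:* on any set of fewer than $t$ coin sequences, the law of $w$ under $\mathcal D_s$ does not depend on $s$.

Section 6 gives a relay $R_0$ with length 2, width 256, error $1/15$, and secrecy 2.

**Lemma 1.** *Two relays with errors $e,e'$ and secrecies $t,t'$ combine into one with error $1-(1-e)(1-e')$ and secrecy $tt'$. Their lengths add, and the width is the larger of their widths.*

**Proof.** Run them in series. Draw $w\sim\mathcal D_s$, then draw $w'_\omega\sim\mathcal D'_{w(\omega)}$ independently for each $\omega$, and label $(\omega,\omega')$ with $w'_\omega(\omega')$. Completeness is immediate. A wrong state stays wrong through both relays with probability at least $(1-e)(1-e')$.

Take fewer than $tt'$ pairs, and call $\omega$ heavy if it occurs in at least $t'$ of them. The labels under a nonheavy $\omega$ have a conditional law that does not depend on $w$. The joint law therefore depends on $w$ only through its values at the heavy sequences, and there are fewer than $t$ of those. □

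**Lemma 2.** *A relay with length $L$, width $W$, error $e$, and secrecy $t$ yields one with length $272L+545$, width at most $\max(W+4368,\,2^{32})$, error $e^2+272/16^4+1/16$, and secrecy $t$.*

**Proof.** The proof has five parts.

1. Schedule 272 consecutive slots, each with fresh coins for the given relay. The first 16 are indexed by $\Sigma$ and the other 256 by $\Sigma^2$. An agent that starts in $s'$ runs the relay from $s'$ in slot $s'$, and obtains a final state $\alpha$. It runs the relay from $s'$ again in slot $(s',\alpha)$, and obtains $\alpha'$. In all other slots it waits, holding $s'$, $(s',\alpha)$, or $(s',\alpha,\alpha')$.

2. A running agent holds only a state of the given relay. The slot's last transition restores its memory from the slot's index. Hence, the width during the slots is at most $W+16+16^2+16^3=W+4368$.

3. The agent next keeps an accumulator in $\Sigma^4$, initially zero, and spends two periods on each slot $j$. In the first, it declares $z_j\in\Sigma$. For its own two slots, the declarations are forced to be $\alpha$ and $\alpha'$. In the second, a coin $\rho_j\in\Sigma^4$ is drawn and $z_j\rho_j$ is added to the accumulator. In a last period, a coin $\rho\in\Sigma^4$ is drawn and the agent moves to $\langle\rho,\sum_jz_j\rho_j\rangle$. This stage takes 545 periods and at most $16^{3+4+1}=2^{32}$ states.

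4. Draw $w_j\sim\mathcal D_s$ independently for each slot. The new label is $\langle\rho,\sum_jw_j(\omega^j)\rho_j\rangle$, where $\omega^j$ denotes the coins of slot $j$. An agent that starts in $s$ can ensure $z_j=w_j(\omega^j)$ for all $j$, which gives completeness. Fewer than $t$ new labels involve fewer than $t$ values of each $w_j$, which gives secrecy.

5. Suppose $s'\ne s$. Each slot has fresh coins, so both forced declarations are correct with probability at most $e^2$. After any incorrect declaration, the running sum of $(z_j-w_j(\omega^j))\rho_j$ becomes uniform on $\Sigma^4$. If some declaration is incorrect and the final sum is zero, then the sum was zero just after the last incorrect one. By a union bound, this has probability at most $272/16^4$. A nonzero sum is orthogonal to $\rho$ with probability $1/16$. □

**Proof of Proposition 1.** The proof has four parts.

1. Obtain $R_{k+1}$ by applying Lemma 1 to two copies of $R_k$ and then applying Lemma 2. Because $(15/64)^2+272/16^4+1/16<1/8$, every $R_k$ has error at most $1/8$. Its secrecy is $2^{2^k}$ and its width is at most $2^{32}+4368k$. Its length obeys $L_{k+1}=544L_k+545$, so $L_k+2\le4\cdot544^k$.

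2. Put $m=\lceil\log(1/\epsilon)\rceil$ copies of $R_k$ in series. The result has length $L=mL_k$, error at most $1-(7/8)^m$, and secrecy $t=2^{m2^k}\ge(1/\epsilon)^{2^k}$. The hypotheses give $\beta^{L+1}\ge1-(L+1)/H\ge1/2$ and $(7/8)^m>4\epsilon$.

3. Let the exogenous state be the coin history, starting from the empty history. A complete history $\omega$ moves to an absorbing state named $w(\omega)$. There the endogenous state is frozen, and the utility is one if the two states agree. All other utilities are zero. Only the last exogenous transition depends on $w$.

   For valuation, the agent enters the relay in state 0. For decision, its action at the empty history selects its entry state. Entering in $s$ is worth $\beta^{L+1}$, and entering elsewhere is worth less than $\beta^{L+1}-2\epsilon$. In either task, no answer is correct both for a process with $s=0$ and for one with $s=1$.

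4. Consider a planner that makes fewer than $t$ calls. Fix its random bits and the draws returned at incomplete histories. Each transcript then occurs exactly when $w$ takes specified values on a specified set of fewer than $t$ sequences. The planner's answer thus has the same law under $\mathcal D_0$ and $\mathcal D_1$. It cannot be correct with probability $2/3$ under both. □

### The upper bound

I first solve programs on a tree with $T$ nonleaf levels, using few nested expectations. I then replace the expectations with samples.

An *estimate* of a function $Z$ on the leaves is a function $m$ on the nodes with $|m(v)-E_vZ|\le\xi$ for all $v$. I choose $\xi$ so that $100Tξ$ is below every tolerance used.

An object is *local* if its part at a node is determined by the inputs and the available estimates at that node and its ancestors. A move's payoff and destination count as part of the child node. A construction has *depth* $d$ if its estimates come in $d$ batches, each $Z$ is local given the earlier batches, and its outputs are local. Everything constructed below is local. The exact values and optimal plans appear only in the analysis.

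One batch estimates the values-to-go of any list of plans, with one $Z$ per plan and level. Constructions that start at different nodes of one level lie in disjoint subtrees, so they can share their estimates. Running a construction from all nodes at once therefore adds no depth and multiplies the number of estimates by at most $T$.

A *$j$-stage problem* on $\Pi$ is specified by sets $\mathcal C_1,\dots,\mathcal C_j$. Stage $i$ lasts until play arrives in $\mathcal C_i$. Depending on the position, play then ends with a prescribed payoff, passes to a specified later stage, or lets the agent choose between the two.

**Lemma 3.**

1. *Given a list of plans, with at least one starting at each position, one batch yields a policy whose value at each position is at least that of every listed plan starting there, less $2T\xi$.*
2. *If $|\varphi-V|\le\Delta$ on $\mathcal C$, then the optimal value of $\Pi[\mathcal C,\varphi]$ is within $\Delta$ of $V$. A $\delta$-optimal policy for $\Pi$ is $(\delta+2\Delta)$-optimal for it.*
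3. *Suppose the prescribed payoffs of a $j$-stage problem are within $\Delta$ of $V$. Then plans within $2j\eta$ of optimal can be found from $O(j)$ batches and $\eta$-optimal policies for $j$ successive programs $\Pi[\mathcal C_i,\varphi_i]$, where $|\varphi_i-V|\le\Delta+2j\eta$.*

**Proof.**

1. At each position, take the action of the plan through it with the largest estimated value-to-go. Let $f$ be the largest true value-to-go among the plans through a position. The chosen action's expected payoff plus the expected next value of $f$ is at least $f-2\xi$. Sum this inequality over the levels.

2. With $\varphi=V$, the optimal value is unchanged and no policy's value falls. Changing $\varphi$ by at most $\Delta$ changes every value by at most $\Delta$.

3. Work backward. Let $\varphi_i$ be the best permitted choice between the prescribed payoff and the estimated value of the later-stage plan. Each stage adds at most $\eta+2\xi$ to the error. As in Part 2, every stage's exact optimal value is within $\Delta$ of $V$. □

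Fix an integer $K\ge2$ and put $\lambda=\log(2K)$. A *halving routine* receives $\delta$ and a $\delta$-optimal policy, and it returns a $\delta/2$-optimal policy. I construct one, of depth $D(n,\ell)$, for programs of width at most $n$ and length at most $K^\ell$. Clearly $D(0,\ell)=0$. Estimating every action's payoff gives $D(n,0)\le1$.

Now let $n,\ell\ge1$. Divide the window into at most $K$ *blocks* of at most $K^{\ell-1}$ levels each. A *checkpoint* is a node on the first level of a block. A *step* is one batch of estimates or one parallel round of calls to the routines for $(n-1,\ell)$ and $(n,\ell-1)$.

Call a program *small* if its width is at most $n-1$ or if play never passes from one block to the next. In a small program, $\lceil\log(\Delta/\eta)\rceil$ steps turn a $\Delta$-optimal policy into an $\eta$-optimal one.

A *segment* is a connected set of nodes. A *spine* for it is a plan that starts at its top node and holds a position at every one of its nodes.

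**Lemma 4.** *Suppose a program's positions all lie on a segment with a given spine, whose value-to-go is always at least $V-\Delta$. Suppose a $\Delta$-optimal policy is also given. For each fixed integer $M\ge1$, $O_M(\lambda^4)$ steps yield an $(8\Delta/M)$-optimal policy.*

**Proof.** Put $\gamma=1/M$ and $\eta=\gamma\Delta/(3K)$. Let $b(v)$ be the spine's value-to-go at $v$. Fix a node $o$ of the segment, and consider only the part of the segment at or below it. Count $o$ as the checkpoint of its block, so that each path has at most $K$ checkpoints. Let $\Gamma\in[0,\Delta]$ be the value of $V-b$ at the spine's position at $o$. The proof has seven parts.

1. *Trips.* A *leg* starts on the spine and ends at its first visit to the spine at or after the next checkpoint, or at termination. A *trip* starts on the spine at a checkpoint and consists of between one and $M$ legs. After each leg, the agent may choose to end it.

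   A trip that ends on the spine *occupies* the checkpoints from its start up to, but excluding, its end node. A trip that terminates occupies all the path's checkpoints from its start onward. In both cases, whether it occupies a checkpoint is known at that checkpoint.

   A trip's *gain* is its total payoff, plus $b$ at its end if it ends on the spine, minus $b$ at its start. Trips that occupy disjoint sets of checkpoints can be joined by following the spine between them. The resulting plan is worth $b(o)$ plus their expected total gain. Their expected total gain from any node onward is therefore at most $\Delta$.

2. *Prices.* Give each checkpoint $c$ a price $g(c)\ge0$. A trip's *rent* is the total price of the checkpoints it occupies, and its *profit* is its expected gain minus its expected rent. Let $P(c)$ be the largest profit of a trip from $c$. Then $P(c)$ is nonincreasing in all prices, and $P(c)\le\Delta-g(c)$.

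   Define
   $$\psi(v)=b(v)+E_v\sum_{c\text{ at or after }v}g(c),\qquad G=E_o\sum_cg(c).$$
   A trip's profit is its expected gain computed with $\psi$ in place of $b$. Maximizing it is a $2M$-stage problem with prescribed payoff $\psi$, which one batch estimates. The first stage of a leg stops at checkpoints. The second starts off the spine and stops on it, so its spine positions can be deleted. Both programs are small.

   The prices below never exceed $2^{O_M(\lambda^2)}\Delta$. By Lemma 3, $O_M(\lambda^2)$ steps thus yield, at every $c$, a trip with profit at least $P(c)-\eta$ and an estimate of that profit within $\eta$.

3. *If $P\le3\eta$ everywhere, then $\Gamma\le(1+\gamma)G+\gamma\Delta$.* Divide an optimal plan from the spine at $o$ into legs. Let them start at $\sigma_1=o,\sigma_2,\dots$, with $\sigma_i=\infty$ if there is no $i$th leg. The finite $\sigma_i$ lie in distinct blocks. Fix a residue $j$ modulo $M$, and split the plan into pieces at the $\sigma_i$ with $i>1$ and $i\equiv j$. Each piece has at most $M$ legs. Define its profit using $\psi$, as for a trip. The expected profits telescope to $\Gamma-G$.

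   Condition on a checkpoint $c$, and consider the piece, if any, that starts in its block. If it starts at $c$, it contributes at most $3\eta$. It can start later in the block only if
   $$\sigma_{i-1}<c<\sigma_i\quad\text{for some }i\equiv j.\tag{1}$$
   Whether (1) holds is known at $c$. If it does, consider the trip that follows the spine from $c$ and copies the piece once it starts. If no piece starts in the block, this trip ends at the next checkpoint or terminates with the spine. Its profit is the piece's expected contribution minus $g(c)$. That contribution is therefore at most $3\eta+g(c)$.

   Each checkpoint satisfies (1) for at most one residue. Averaging over residues gives $\Gamma-G\le3K\eta+G/M$, as claimed.

4. *The auction.* Start all prices at $g_0=\gamma\Delta/K$. Let $r$ be the least integer with $g_0(1+\gamma)^r\ge\Delta$. Let $J$ be the least positive multiple of $M$ with
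   $$rK(Jr+1)(1+\gamma)^{-\gamma J}\le\gamma.\tag{2}$$
   Both $r$ and $J$ are $O_M(\lambda)$. Run $J$ phases of $r$ rounds each.

   In each round, compute the trips of Part 2 and send a new bidder along the spine from $o$. At each checkpoint that its own earlier trips do not occupy, the bidder takes the computed trip if the estimated profit is at least $\eta$. Then multiply the price of every checkpoint that this bidder occupies by $1+\gamma$. After each phase, replace every price $g$ with $\max(g_0,g/(1+\gamma))$. Prices stay at most $g_0(1+\gamma)^{Jr}$, as Part 2 requires.

   Just before each markdown, $P<3\eta$ everywhere. Otherwise, since prices only rise within a phase, some $c$ has $P(c)\ge3\eta$ throughout the phase. Every bidder in the phase then either already occupies $c$ or starts a trip there. This gives $g(c)\ge\Delta$ and so $P(c)\le0$, a contradiction.

5. *The bidders gain much in total.* Every trip taken has nonnegative profit. Each round raises $G$ by $\gamma$ times the bidder's expected rent, which is at most $\gamma$ times its expected gain. Prices are $g_0$ times powers of $1+\gamma$, so each markdown lowers $G$ by at least $\gamma(G-\gamma\Delta)/(1+\gamma)$. The final $G$ is at least the initial one, so the rises total at least the markdowns. By Part 3, the bidders' expected gains sum to at least
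   $$\frac{J}{1+\gamma}\Big(\frac{\Gamma-\gamma\Delta}{1+\gamma}-\gamma\Delta\Big)\ge J(\Gamma-5\gamma\Delta).$$

6. *Few plans can carry almost all the trips.* Each round raises $G$ by at most $\gamma\Delta$, so the final $G$ is at most $(Jr+1)Kg_0$. Call a checkpoint crowded if more than $m=(1+\gamma)J$ bidders occupy it. Its final price exceeds $g_0(1+\gamma)^{\gamma J}$. By Markov's inequality and (2), a path from $o$ meets a crowded checkpoint with probability at most $\gamma/r$.

   Discard the trips that start at or after the first crowded checkpoint. By Part 1, this costs at most $Jr\Delta\cdot\gamma/r=\gamma J\Delta$ in expected gain. As each remaining trip starts, assign it to one of $m$ plans that is not then occupied. One is always available, because the checkpoint is not crowded. The assignment uses only the path so far.

   One of these plans has expected gain at least $J(\Gamma-6\gamma\Delta)/m\ge\Gamma-7\gamma\Delta$. Selecting the plan with the best estimate loses at most another $2\xi$.

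7. *All positions.* Run the construction from every $o$ at once. For the positions off the spine, solve to within $\eta$ the small program that stops on the spine and pays the estimated value of the selected plan there. Append that plan, and apply Lemma 3.1. The total error is at most $8\gamma\Delta$. There are $Jr=O_M(\lambda^2)$ rounds of $O_M(\lambda^2)$ steps each. □

A general program need not have a good spine, because good plans may terminate early. The next lemma covers the tree with segments that have spines where they matter.

**Lemma 5.** *There is an absolute constant $C_0$ such that*
$$D(n,\ell)\le C_0\lambda^5\big(1+D(n-1,\ell)+D(n,\ell-1)\big).$$

**Proof.** Let $p$ be the given $\delta$-optimal policy, and let $\widehat V$ estimate its value, so that $|\widehat V-V|\le2\delta$. Fix an optimal policy $p^*$ for the analysis. The proof has six parts.

1. *Frames.* A *frame* is a set $\mathcal C$ of nodes, called *cuts*, that includes the window's first level. It divides the window into segments, each consisting of a cut and its descendants before the next cuts. I require each segment either to lie within one block or to have a spine with the following property. Following the spine from any of its positions until it terminates or leaves the segment, and collecting $V$ on arrival in the latter case, is worth at least $V-43\delta$.

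   Let $\chi$ be the maximum, over starting positions, of the expected number of later cuts that $p^*$ reaches without terminating. The checkpoints form a frame with $\chi\le K$.

2. *Solving between cuts.* Suppose $|\varphi-V|\le50\delta$. For any fixed $\rho>0$, $O(\lambda^4)$ steps yield a $\rho\delta$-optimal policy for $\Pi[\mathcal C,\varphi]$. Indeed, its segments do not interact. Those that lie within blocks form a small program. By Lemma 3.2 and Part 1, Lemma 4 applies to the others with $\Delta=143\delta$.

3. *Rewarding survival.* Number the cuts along each path $0,1,2,\dots$, and call those numbered by multiples of four *marks*. Consider $\Pi[\text{marks},\widehat V+40\delta]$. It is a four-stage problem whose stages stop at cuts. Part 2 and Lemma 3, with $\eta=\delta/16$, give a $\delta$-optimal policy $p'$ for it.

   Let $s'(z)$ and $s^*(z)$ be the probabilities that $p'$ and $p^*$ reach a later mark from $z$ without terminating. The exit payoff exceeds $V$ by between $38\delta$ and $42\delta$. Comparing the two policies gives
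   $$V(z)+42\delta\,s'(z)\ge V(z)+38\delta\,s^*(z)-\delta,$$
   so $s'(z)\ge s^*(z)-1/8$.

   At each mark that has a position, choose the position with the largest estimate of $s'$, to tolerance $1/16$. Follow $p'$ from it. This new spine reaches the next mark with probability at least $s^*(z)-1/4$, for every position $z$ at the mark where it starts.

4. *The new frame.* The nodes that a new spine reaches before the next mark form a new segment. Delete the old cuts strictly inside it. On each path, make the first node outside it a cut. Keep all other cuts.

   The new spine has the property in Part 1, because $p'$ is worth at least $V-\delta$ with a bonus of at most $42\delta$. If a node lies outside the new segments, then the part of its old segment below it is unchanged. The remainders of the old segments therefore keep their properties, and the result is a frame.

5. *The new frame has $\chi'\le11+\chi/2$.* Follow $p^*$ from any position. There are at most five new-frame cuts up to and including the first later mark.

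   Suppose $p^*$ reaches a mark in position $z$. The stretch after this mark, up to and including the next, has one cut if the new spine reaches the next mark. Otherwise, it has at most five. Its expected number of cuts is thus at most $2+4(1-s^*(z))$.

   The expected number of marks reached is at most $1+\chi/4$. The expected sum of $1-s^*(z)$ over them is at most one, because only one of them is the last. Hence, $\chi'\le5+2(1+\chi/4)+4$. After $\lceil\log K\rceil$ repetitions, which take $O(\lambda^5)$ steps, the frame has $\chi\le23$.

6. *Halving.* Consider the 100-stage problem whose stages stop at the cuts of this last frame and whose final payoff is $\widehat V$. Policy $p^*$ reaches a hundredth cut with probability at most $0.23$. This problem's optimal value is therefore at least $V-0.23\delta-\xi$.

   Solve it by Part 2 and Lemma 3.3, with $\eta=\delta/1000$. Continue each plan with $p$, and apply Lemma 3.1. The resulting policy loses at most $0.23\delta+0.2\delta+2\xi+2T\xi\le\delta/2$. □

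**Proof of Proposition 2.** The proof has four parts.

1. *The tree.* Use payoffs $(1-\beta)\beta^tu$ for $t<T$. This truncation changes values by at most $\epsilon/20$. Round each distribution $f_y(\cdot|a,x,y)$ to multiples of $1/Q$, where $Q=\lceil20TY/\epsilon\rceil$. This changes values by at most another $\epsilon/20$. At each state, keep only the best action for each rounded distribution, which leaves at most $(Q+1)^Y$ actions.

   As in Kearns et al. (2002), imagine drawing $B$ independent exogenous successors of $x_0$, then $B$ of each successor, and so on for $T$ levels. Apply Hoeffding's inequality to the $Y$ next-period value functions of the rounded model at each of the at most $B^T$ internal nodes. For a suitable $B=(TY/\epsilon)^{O(1)}$, with probability at least $5/6$, all the sample means have error at most $\epsilon/(20T)$. By backward induction, the sampled action values are then within $3\epsilon/20$ of $q^*$.

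   Now give each node the children $(i,j)$, with $i\le B$ and $j\le Q$. The $i$-coordinates of a path select its exogenous samples. The coordinate $j$ selects the next endogenous state from the rounded distribution. This turns the sampled model into a program of width $Y$ and length $T$.

2. *The depth.* Put $K=\lceil T^{1/Y}\rceil$, $\ell=Y$, and $\kappa=2+(\log T)/Y$. Then $\lambda\le\kappa$, and Lemma 5 gives
   $$D(Y,Y)\le(3C_0\kappa^5)^{2Y}=\kappa^{O(Y)}.$$
   Every policy is 1-optimal. Halve until the policy is $\epsilon/10$-optimal, and estimate its value within $\epsilon/10$. This estimate and the policy's first action solve the two tasks. The total depth is $d=\kappa^{O(Y)}\log(1/\epsilon)$.

3. *The sizes.* All loops have lengths fixed in advance, and the recursion has at most $2Y$ levels. Counting the parallel ones, each invocation makes $(TY)^{O(1)}$ subcalls and estimates. A base case makes one estimate per state and action. The total number $S$ of estimates thus satisfies $\log S=O(Y\log(TY/\epsilon))$.

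   Each level of recursion enlarges the bounds on payoffs and errors by a factor of $2^{O(\lambda^2)}$ and shrinks the tolerances by a factor of $K^{O(1)}$. Hence, every estimated function satisfies $|Z|\le U$ for a known $U=2^{O(Y\lambda^2)}$, and one can take $\xi=\epsilon K^{-O(Y)}/T$.

4. *The samples.* Implement each estimate at each node by averaging $Z$, clipped to $[-U,U]$, over $\nu$ independent random leaves below that node. Condition on the earlier batches, and apply Hoeffding's inequality with a union bound over all estimates and nodes. With probability at least $5/6$, all estimates are accurate when
   $$\nu=O\big((U/\xi)^2(\log S+T\log(BQ))\big).$$

   Generate nodes and estimates only when they are needed, and store them. This does not change the law of the output. Evaluating one estimate at one node requires $\nu$ paths. Each path requires at most $T$ simulator calls and at most $(T+1)S$ evaluations from earlier batches. The total number of calls is therefore $(\nu TS)^{O(d)}$.

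   Because $Y\le\kappa^Y$ and $\log T\le Y\kappa$, Part 3 gives $\log(\nu TS)\le\kappa^{O(Y)}\log(1/\epsilon)$. Hence, $\log N\le\kappa^{O(Y)}\log^2(1/\epsilon)$. The success probability is at least $2/3$. □

**Proof of Theorem 1.**

1. Here $\log T=(1+o(1))\log H$. If $Y=o(\log H)$, then $Y\log(2+(\log T)/Y)=o(\log H)$, because $t\log(2+1/t)\to0$ as $t\to0$. Proposition 2 then gives $\log N\le H^{o(1)}$.

   Otherwise, $Y\ge c\log H$ along a subsequence, for some $c>0$. For a small enough $c'>0$, Proposition 1 eventually applies along it with $k=\lfloor c'\log H\rfloor$. This gives $\log N\ge H^{c'}$.

2. Proposition 2 gives $\log\log N=O(Y)$. Proposition 1 applies with $k=\lfloor cY\rfloor$ for a small enough $c>0$, which gives $\log\log N=\Omega(Y)$. □
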